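\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Rpub}{R^{\mathrm{pub}}}
\newcommand{\Rpriv}{R^{\mathrm{priv}}}
\newcommand{\Ppub}{\Pi^{\mathrm{pub}}}
\newcommand{\Ppriv}{\Pi^{\mathrm{priv}}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\wb}{\overline{w}}
\newcommand{\M}{\mathcal{M}}

\title{The Price of Bundle Privacy for Single-Minded Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much revenue a seller loses by not knowing which bundles single-minded buyers want. Types are independent across buyers and finitely supported, and auctions are Bayesian incentive compatible. We reduce the question, without loss, to one buyer and a seller with production costs. The resulting bound on the ratio of the optimal revenues with known and with private bundles holds in every market. It is the exact worst case for each prior if items may have several copies. In particular, the ratio is at most the length of the longest chain of a buyer's bundles in which every pair violates the hazard rate condition of Abhishek and Hajek. If each buyer's value is a sum of independent item values having at most $\tau$ different distributions, the ratio is at most $\tau+O(\tau^{2/3})$. The first bound is tight, even under first order stochastic dominance, and the second is asymptotically tight. We also prove that raising the buyers' values stochastically, with their bundle distributions fixed, never lowers the optimal revenue.
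\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a seller offers a collection of items to $N$ buyers, each of whom needs one particular bundle and has no use for a part of it. Such buyers are called \textit{single minded}~\cite{Lehmann02}. If the seller can verify the bundles, only the values are private, and Myerson's theory gives a revenue optimal auction~\cite{Myerson81,Ledyard07}. Otherwise a buyer can ask for more than he needs, and he will do so if a larger bundle is offered on better terms. We call the ratio of the optimal revenues in these two situations the \textit{price of bundle privacy}.

Abhishek and Hajek~\cite{AH10} proved that this ratio is one if each buyer's value increases with his bundle in the hazard rate order. A related condition is used in~\cite{Dizdar11}. An example in~\cite{AH10} shows that their auction can be manipulated when the condition fails, but the resulting loss of revenue is not estimated. Later work without the condition has concentrated on one buyer. Fiat et al.~\cite{FedEx16} solved the case of nested bundles, and Devanur et al.~\cite{Devanur20} showed that three bundles can already force arbitrarily large menus of lotteries. A simple description of the optimal auction is therefore unlikely in general. We show that its revenue can nevertheless be compared sharply with the revenue under known bundles.

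The difficulty comes from competition. Facing one buyer, the seller can choose a family of non-nested bundles, price each optimally, and let the other types buy whatever suits them. The extra sales do no harm. In a market, they consume items for which other buyers would have paid. The usual reductions from many buyers to one do not settle this issue. Those of Alaei et al.~\cite{Alaei12,Alaei13} treat feasibility constraints that depend on who is served, whereas here the constraint also depends on the private bundles. Those based on the ex ante relaxation, such as~\cite{Feng20}, lose a further factor that depends on the feasibility constraint.

A related question is whether the seller can be hurt when values go up. With one-dimensional types he cannot~\cite{DHP16,Yao18}. With two items and one additive buyer he can, as Hart and Reny~\cite{HartReny15} discovered. They also identified one-buyer problems in which revenue is monotone. For broad classes of valuations over independent items, monotonicity is known up to a constant factor~\cite{RW15,Yao18}.

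Our contributions are the following. We attach a number $\rho(D)$ to each prior $D$ through a one-buyer problem with production costs. The price of bundle privacy in any market is at most the largest of the buyers' numbers. Markets with several copies of the items show that no smaller number works, for any $D$. We then prove that $\rho(D)$ is at most the length $d$ of the longest chain of bundles in which every pair violates the hazard rate order. The case $d=1$ is the equality of revenues in~\cite{AH10}. The bound is tight for every $d$, even if larger bundles have larger values in the sense of first order stochastic dominance (FOSD). For priors with a common support, we find the exact condition for $\rho(D)=1$. For sums of independent item values with $\tau$ different distributions, we show that the worst case is $(1+o(1))\tau$. In particular, identically distributed item values give a universal constant. Finally, we prove that the optimal revenue with private bundles is exactly monotone in the values, for any number of buyers. All results are for independent, finitely supported types and Bayesian incentive compatibility.

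The starting point is a Lagrangian relaxation that assigns weights to the types of a buyer's competitors. Such weights are standard~\cite{CDW12,CDW16}. What we exploit is that they turn the competitors into a marginal cost that increases both with the buyer's bundle and with his probability of winning.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, Section~\ref{sec:discussion} gives an example and describes their limits, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Model and Notation}\label{sec:model}
There is a finite set $\mathcal{S}$ of items, and item $i$ has $\kappa_i\geq1$ copies. The type of buyer $n$ is $Y_n=(B_n,X_n)$, where $B_n\subseteq\mathcal{S}$ and $X_n\geq0$. He values every superset of $B_n$ at $X_n$ and every other set at zero. The types are independent, and $Y_n$ has a finitely supported distribution $D_n$, called his \textit{prior}. A set of buyers is \textit{feasible} if each item $i$ belongs to at most $\kappa_i$ of their bundles. The items, supplies, and priors constitute a \textit{market}.

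For a prior $D$ and a bundle $b$ of positive probability, write
\[
p(b)\triangleq\Prob{B=b},\qquad \Fb_b(z)\triangleq\Prob{X\geq z\mid B=b}.
\]
We say that $D$ has a \textit{common support} if these conditional distributions all have the same support. The model of~\cite{AH10} has common supports and $\kappa_i=1$. We assume neither unless we say so.

An allocation rule maps each vector of reported types to a distribution over feasible sets. Let $q_n(b,v)$ be the probability that buyer $n$ wins when he reports $(b,v)$ and the others are truthful, and let $m_n(b,v)$ be his expected payment. Dropping the index $n$, individual rationality (IR) and incentive compatibility (IC) require that, for all types $(b,v)$ and $(t,x)$ in the support of his prior,
\begin{align}
vq(b,v)-m(b,v)&\geq0,\label{eq:ir}\\
vq(b,v)-m(b,v)&\geq vq(t,x)\ind{b\subseteq t}-m(t,x).\label{eq:ic}
\end{align}
Let $\Rpriv$ be the largest expected revenue under these constraints. Let $\Rpub$ be the largest expected revenue when \eqref{eq:ic} is imposed only for $t=b$. These are the values of the problems called OAP and MOAP in~\cite{AH10}. Clearly $\Rpriv\leq\Rpub$.

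We may assume that $m\geq0$. Indeed, if the smallest payment is $-\mu<0$, then \eqref{eq:ic} gives every type a payoff of at least $\mu$, so all payments can be raised by $\mu$. For $\Rpub$, the same argument applies to each bundle separately. A pair $(q,m)$ with $0\leq q\leq1$ and $m\geq0$ is a \textit{private scheme} if it satisfies \eqref{eq:ir} and \eqref{eq:ic}. It suffices to check \eqref{eq:ic} for $b\subseteq t$. The pair is a \textit{public scheme} if it satisfies \eqref{eq:ir}, and \eqref{eq:ic} for $t=b$. The schemes of either kind form a polytope.

A function of bundles is \textit{monotone} if it is nondecreasing under inclusion. Posting prices $z(b)\in[0,\infty]$ means that type $(b,v)$ wins and pays $z(b)$ if $v\geq z(b)$, and otherwise loses and pays nothing. This is a public scheme, and it is a private scheme if $z$ is monotone. Revenue and profit at the price $\infty$ are zero.

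\section{Price of Bundle Privacy}\label{sec:main}
We first reduce comparisons between markets to comparisons between single buyers. We then apply the reduction to chains of bundles, to sums of item values, and to increases in values.

\subsection{Characterization}\label{sec:characterization}
\begin{definition}
A \textit{cost schedule} is a family of numbers $c_\theta(b)\in[0,\infty)$, for $\theta\in(0,1]$ and $b\subseteq\mathcal{S}$, that is monotone in $b$ and is a nondecreasing step function of $\theta$ with finitely many steps. The cost of supplying $b$ with probability $r$ is $C_b(r)\triangleq\int_0^r c_\theta(b)\,d\theta$.
\end{definition}

To treat private and public bundles together, describe buyer $n$ by his prior and an arbitrary polytope $\M_n$ of permitted pairs $(q,m)$, with $0\leq q\leq1$ and $(0,0)\in\M_n$. The optimal revenue is the maximum of $\sum_n\E{m_n(Y_n)}$ over $(q_n,m_n)\in\M_n$, subject to $q_1,\ldots,q_N$ arising from one allocation rule. The \textit{profit} from buyer $n$ under a cost schedule is
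\[
\Psi_n(C)\triangleq\max_{(q,m)\in\M_n}\E{m(Y_n)-C_{B_n}(q(Y_n))}.
\]

\begin{proposition}\label{prop:replace}
Replace buyer $n$ by a buyer, with possibly a different prior and polytope, whose profit is at least $\Psi_n(C)$ under every cost schedule. Then the optimal revenue does not decrease.
\end{proposition}
\begin{proof}
The revenue problem is a feasible, bounded linear program. Its variables are the allocation rule $\pi$ and the pairs $(q_k,m_k)\in\M_k$. They are linked by the equations $q_k=q_k^\pi$, where $q_k^\pi$ denotes the winning probabilities under $\pi$. For each $k\neq n$ and each type $y$, relax this equation with the multiplier $\Prob{Y_k=y}\omega_k(y)$. By strong duality, the optimal revenue is the minimum over real weights $\omega$ of
\begin{equation}\label{eq:lagrange}
\sum_{k\neq n}\max_{(q,m)\in\M_k}\E{m(Y_k)-\omega_k(Y_k)q(Y_k)}
+\max_{\substack{\pi,\ (q,m)\in\M_n\\ q=q_n^\pi}}
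\mathbb{E}\Big[m(Y_n)+\sum_{k\in A\setminus\{n\}}\omega_k(Y_k)\Big],
\end{equation}
where $A$ is the random set of winners under $\pi$.

Fix $\omega$. Given the types of the other buyers, let $W$ be the largest total weight of a feasible set of them. Let $W_b$ be the largest total weight of a set of them that is feasible together with one more buyer having bundle $b$. The empty set qualifies in both cases. Dropping a winner or shrinking his bundle preserves feasibility. Hence $\gamma_b\triangleq W-W_b$ is nonnegative and monotone in $b$, at every realization. Let $c_\theta(b)$ be the $\theta$-quantile of $\gamma_b$. This defines a cost schedule $C^\omega$.

Now fix $(q,m)\in\M_n$ and a type $y=(b,v)$ of buyer $n$. Suppose that he wins with probability $Q$, a function of the other types. The largest expected weight of the other winners is then $\E{W-Q\gamma_b}$. By independence, conditioning on $y$ does not affect the distribution of the other types. Subject to $\E{Q}=q(y)$, the expectation $\E{Q\gamma_b}$ is minimized by serving him where $\gamma_b$ is smallest, and the minimum is $C_b^\omega(q(y))$. The last maximum in \eqref{eq:lagrange} is therefore $\E{W}+\Psi_n(C^\omega)$.

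Thus the optimal revenue has the form $\min_\omega\{H(\omega)+\Psi_n(C^\omega)\}$, where neither $H$ nor $C^\omega$ depends on the prior or the polytope of buyer $n$. The claim follows.
\end{proof}

For the price of bundle privacy, linear costs are enough. A \textit{cost} is a monotone function $c$ from bundles to $[0,\infty)$. Given a prior $D$, let $\Ppriv(c)$ and $\Ppub(c)$ be the maxima of $\E{m(Y)-c(B)q(Y)}$ over private and public schemes, respectively. With public bundles, posted prices are optimal (see Lemma~\ref{lem:threshold}), so
\begin{equation}\label{eq:phi}
\Ppub(c)=\sum_b p(b)\Phi_b(c(b)),\qquad
\Phi_b(a)\triangleq\max_{z\in[0,\infty]}(z-a)\Fb_b(z).
\end{equation}
The function $\Phi_b$ is the one used in~\cite[Appendix C]{AH10} to compare virtual valuations.

\begin{definition}
The number $\rho(D)$ is the least $\rho\geq1$ such that
\begin{equation}\label{eq:rho}
\Ppub(\rho c)\leq\rho\,\Ppriv(c)\quad\text{for every cost }c.
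\end{equation}
\end{definition}

The quantity $\Ppub(\rho c)/\rho$ is continuous and nonincreasing in $\rho$, and the proof of Proposition~\ref{prop:chain} shows that some $\rho$ satisfies \eqref{eq:rho}. Hence \eqref{eq:rho} holds precisely for $\rho\geq\rho(D)$.

A \textit{relabeling} of $D$ replaces each bundle $b$ by a set $\hat b$, so that $\hat s\subseteq\hat t$ if and only if $s\subseteq t$. It keeps the values and probabilities, and it does not change $\rho(D)$.

\begin{proposition}\label{prop:formula}
In every market,
\[
\Rpub\leq\Big(\max_n\rho(D_n)\Big)\Rpriv.
\]
Conversely, let $D$ be any prior and let $1\leq\rho<\rho(D)$. There is a market, with several copies of the items, in which all buyers have the same relabeling of $D$ as their prior and $\Rpub>\rho\Rpriv$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

\subsection{Violations of the hazard rate order}\label{sec:chain}
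Let $s\subsetneq t$ be bundles of positive probability under $D$. The pair \textit{respects the hazard rate order} if
\begin{equation}\label{eq:hazard}
\Fb_s(z')\Fb_t(z)\leq\Fb_s(z)\Fb_t(z')\quad\text{for all }z\leq z'.
\end{equation}
With a common support, Assumption~1 of~\cite{AH10} says that every nested pair does so.

\begin{definition}
The number $d(D)$ is the largest length of a chain $b_1\subsetneq\cdots\subsetneq b_d$ of bundles of positive probability in which no pair respects the hazard rate order.
\end{definition}

\begin{proposition}\label{prop:chain}
Every prior satisfies $\rho(D)\leq d(D)$. Consequently, $\Rpub\leq(\max_n d(D_n))\Rpriv$ in every market.
\end{proposition}
\begin{proof}
Fix a cost $c$ and put $d=d(D)$. Consider only the bundles with $\Phi_b(c(b))>0$. For each of them, let $z(b)$ be the largest optimal price at cost $c(b)$. It is finite and exceeds $c(b)$. Write $s\prec t$ if $s\subsetneq t$ and $z(s)>z(t)$. This is a strict partial order.

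We claim that a pair $s\prec t$ violates \eqref{eq:hazard}. Otherwise, with $z=z(t)$ and $z'=z(s)$,
\[
\frac{\Fb_t(z')}{\Fb_t(z)}\geq\frac{\Fb_s(z')}{\Fb_s(z)}
\geq\frac{z-c(s)}{z'-c(s)}\geq\frac{z-c(t)}{z'-c(t)}.
\]
The second inequality is the optimality of $z'$ for $s$, and the third uses $c(s)\leq c(t)<z<z'$. So $z'$ is also optimal for $t$, contrary to the choice of $z(t)$.

Chains of $\prec$ therefore have at most $d$ elements. As in Mirsky's theorem~\cite{Mirsky71}, group the bundles by the length of the longest chain ending at them. This gives antichains $\mathcal{A}_1,\ldots,\mathcal{A}_d$ of $\prec$. For every bundle $b$, set
\[
P_j(b)\triangleq\min\{z(t):t\in\mathcal{A}_j,\ t\supseteq b\},\qquad \min\emptyset=\infty.
\]
The price $P_j$ is monotone, is at least $c$ everywhere, and equals $z$ on $\mathcal{A}_j$. Posting it shows that $\Ppriv(c)\geq\sum_{b\in\mathcal{A}_j}p(b)\Phi_b(c(b))$. Summing over $j$ gives $d\,\Ppriv(c)\geq\Ppub(c)\geq\Ppub(dc)$.
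\end{proof}

The next result identifies the priors for which privacy is always free. Let $\wb(b,x)$ be the ironed virtual valuation of $x$ given the bundle $b$, called the monotone virtual valuation in~\cite{AH10}. Its definition is recalled in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:free}
Let $D$ have a common support. Then $\rho(D)=1$ if and only if
\begin{equation}\label{eq:mvv}
\max\{\wb(s,x),0\}\geq\max\{\wb(t,x),0\}
\end{equation}
for all bundles $s\subseteq t$ of positive probability and all values $x$ in the support.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Sufficiency is essentially the argument of~\cite{AH10}, where the ordering of virtual valuations is derived from the hazard rate order. The new part is necessity. Together with Proposition~\ref{prop:formula}, it shows that every violation of \eqref{eq:mvv} costs revenue in some market with several copies of the items.

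\subsection{Sums of independent item values}\label{sec:sums}
A natural reason for larger bundles to be worth more is that each item adds to the value. Call a prior \textit{$\tau$-additive} if $X=\sum_{i\in B}\xi_i$, where the $\xi_i$ are nonnegative, finitely supported, independent of each other and of $B$, and have at most $\tau$ different distributions. The buyer still needs his whole bundle. His value increases with the bundle under FOSD, but not necessarily in the hazard rate order.

\begin{proposition}\label{prop:additive}
If $D$ is $\tau$-additive and $0<\epsilon\leq1/3$, then
\begin{equation}\label{eq:additive}
\rho(D)\leq\frac{1}{\epsilon^2(1-\epsilon)}+\frac{\tau}{(1-\epsilon)^2(1-2\epsilon)(1-\epsilon^2)}.
\end{equation}
In particular, $\rho(D)\leq14+8\tau$, and $\rho(D)\leq\tau+O(\tau^{2/3})$ with an absolute implied constant.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:additive}.
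\end{proof}

Thus, if each buyer's item values are identically distributed, bundle privacy costs a factor of at most $22$. The distribution can be arbitrary and can differ from buyer to buyer. One example shows that Proposition~\ref{prop:chain} is tight and that Proposition~\ref{prop:additive} is asymptotically tight.

\begin{proposition}\label{prop:tight}
For every integer $k\geq1$ and every $\delta>0$, there is a market with one buyer and $k$ items in unit supply such that $\Rpub>(k-\delta)\Rpriv$. The buyer has $k$ possible bundles, which are nested, and his value increases with the bundle under FOSD. His prior can be chosen to be $k$-additive, or alternatively to have a common support.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{Monotonicity in the values}\label{sec:monotone}
A buyer whose value rises may switch to a larger probability of winning and displace more revenue than he adds. The proof below changes his tariff so that such a switch never reduces the seller's profit. The change preserves IC across bundles because marginal costs are monotone in the bundle.

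\begin{proposition}\label{prop:monotone}
For each $n$, let $D_n'$ have the same bundle distribution as $D_n$. Suppose that, given each bundle, the value under $D_n'$ dominates the value under $D_n$ in the sense of FOSD. Then, with the same items and supplies,
\[
\Rpriv(D_1',\ldots,D_N')\geq\Rpriv(D_1,\ldots,D_N).
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:replace}, it suffices to compare one pair $D,D'$ under a fixed cost schedule. Let $(q,m)$ be a private scheme for $D$, and let $\Lambda$ be the largest value under $D$. For each bundle $b$, let $T_b:[0,1]\to[0,\infty)$ be the lower convex envelope of the points
\[
(0,0),\qquad(1,\Lambda),\qquad(q(t,x),m(t,x))\ \text{ for all types $(t,x)$ with }t\supseteq b.
\]
Then $T_b$ is continuous, $T_b(0)=0$, and $T_s\leq T_t$ for $s\subseteq t$. By IC and IR, type $(b,v)$ weakly prefers his own point to each of these points. Hence $m(b,v)=T_b(q(b,v))$, and $q(b,v)$ maximizes $vr-T_b(r)$ over $r\in[0,1]$.

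Let $\mu_b\triangleq T_b-C_b$ be the markup. Replace it by its running maximum, giving the tariff
\[
T_b'(r)\triangleq C_b(r)+\max_{0\leq u\leq r}\mu_b(u)
=\max_{0\leq u\leq r}\Big\{T_b(u)+\int_u^r c_\theta(b)\,d\theta\Big\}.
\]
This tariff is continuous, $T_b'\geq T_b$, and $T_b'(0)=0$. The last expression shows that $T_s'\leq T_t'$ for $s\subseteq t$. Let $q'(b,v')$ be the largest maximizer of $v'r-T_b'(r)$, and put $m'(b,v')=T_b'(q'(b,v'))$. A buyer who reports a larger bundle faces a weakly higher tariff, so $(q',m')$ is a private scheme for $D'$.

Fix a type $(b,v)$ of $D$ and a value $v'\geq v$. Let $r^*$ maximize $\mu_b$ on $[0,q(b,v)]$, so that $T_b'(r^*)=T_b(r^*)$. The concave function $vr-T_b(r)$ is nondecreasing on $[0,q(b,v)]$, and hence so is $v'r-T_b(r)$. For $r\leq r^*$ it follows that
\[
v'r-T_b'(r)\leq v'r-T_b(r)\leq v'r^*-T_b(r^*)=v'r^*-T_b'(r^*).
\]
Therefore $q'(b,v')\geq r^*$, and
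\[
m'(b,v')-C_b(q'(b,v'))\geq\mu_b(r^*)\geq m(b,v)-C_b(q(b,v)).
\]
Couple the two priors so that the bundles agree and $X'\geq X$. Taking expectations shows that the profit from $D'$ is at least the profit from $D$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The following remarks illustrate the results and mark their limits.

\begin{enumerate}[(a)]
\item
\textbf{The role of competition}: Take the second buyer in the example of~\cite[Section 4(e)]{AH10}. His bundles $s\subsetneq t$ are equally likely. His value is $2$ or $4$, and it is $4$ with probability $1/2$ given $s$ and $1/10$ given $t$. If he is alone, the price $2$ is optimal for both bundles and privacy is free. Nevertheless, $\rho(D)=7/6$.

For the lower bound, take $c\equiv8/7$. Let $q_s,q_t$ be the winning probabilities of the two types with value $2$. The types $(s,4)$ and $(t,4)$ must receive payoffs of at least $2\max\{q_s,q_t\}$ and $2q_t$. Twice the profit of a private scheme is thus at most
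\[
\tfrac{12}{7}+\tfrac37q_s+\tfrac47q_t-\max\{q_s,q_t\}\leq\tfrac{12}{7}.
\]
The prices $(4,2)$ for $(s,t)$ give $2\Ppub(\rho c)\geq4-12\rho/7$. So \eqref{eq:rho} forces $\rho\geq7/6$.

For the upper bound, an optimal public price pair $(\infty,z)$ can be replaced by $(z,z)$. The only nonmonotone pair left is $(4,2)$. Posting $(4,4)$ with probability $5/14$ and $(2,2)$ otherwise gives
\[
2\Ppriv(c)\geq\tfrac{24}{7}-\tfrac{23}{28}c(s)-\tfrac{19}{28}c(t)\geq\tfrac{24}{7}-\tfrac12c(s)-c(t).
\]
The right side is $6/7$ of twice the profit of $(4,2)$ at cost $7c/6$, as required.

\item
\textbf{Smaller bundles can hurt}: Shrinking a buyer's bundle also raises his valuation of every set, but Proposition~\ref{prop:monotone} does not extend to this change. In Proposition~\ref{prop:tight}, add a different new item to each of the $k$ bundles. They are no longer nested, so the seller earns $\Rpub$. Removing the new items from the bundles divides his revenue by nearly $k$.

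\item
\textbf{Rounding the values}: Round every positive value down to a power of $1+\epsilon$. By Proposition~\ref{prop:monotone} and scaling, the new optimal revenue lies between $\Rpriv/(1+\epsilon)$ and $\Rpriv$, whatever the number of buyers and bundles.

\item
\textbf{Other feasibility constraints}: Proposition~\ref{prop:replace} uses three facts. Feasibility depends only on the winners and their bundles, it survives dropping a winner or shrinking a bundle, and each buyer can be served alone. All our upper bounds and Proposition~\ref{prop:monotone} hold under any constraint with these properties.

\item
\textbf{What is not proved}: The auction of~\cite{AH10} is explicit and deterministic, and it has dominant strategies. Our guarantees concern the optimal Bayesian auction, which solves a linear program and may be randomized. We do not know whether they hold for dominant strategy auctions. Also, the converse in Proposition~\ref{prop:formula} uses several copies of the items. With unit supplies, we claim only that $\rho(D)$ is an upper bound for a given prior. The examples of Proposition~\ref{prop:tight} do have unit supplies.
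\end{enumerate}

\section{Conclusions}\label{sec:conclusions}
For Bayesian auctions with independent single-minded buyers, the worst-case loss from private bundles is determined by a one-buyer problem with production costs. The hazard rate theorem of~\cite{AH10} is the first case of a tight bound in terms of chains of violations. FOSD alone gives no constant bound, whereas sums of independent, identically distributed item values do. The same reduction shows that higher values never reduce the optimal revenue, even though the buyers' private information is multidimensional.

\appendix
\section{Proof of Proposition \ref{prop:formula}}\label{app:formula}
The first lemma is the standard decomposition of a one-dimensional scheme into posted prices~\cite{Myerson81}. For finite supports, see also~\cite{Elkind07,AH10}.

\begin{lemma}\label{lem:threshold}
Let $(q,m)$ be a public scheme. For $\theta\in(0,1]$, let $z_\theta(b)$ be the least value $x$ in the support given $b$ with $q(b,x)\geq\theta$, or $\infty$ if there is none. For every type $(b,v)$, we have $z_\theta(b)\leq v$ if and only if $\theta\leq q(b,v)$, and
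\begin{equation}\label{eq:payment}
m(b,v)\leq\int_0^1z_\theta(b)\ind{z_\theta(b)\leq v}\,d\theta.
\end{equation}
Consequently, \eqref{eq:phi} holds.
\end{lemma}
\begin{proof}
Fix $b$. Let $x^1<\cdots<x^K$ be the support given $b$, and let $q^i,m^i$ be the corresponding probabilities and payments, with $q^0=m^0=0$. Adding the two IC constraints between adjacent values shows that $q^i$ is nondecreasing. This gives the first claim. By IR for $i=1$ and IC for $i>1$, we have $m^i-m^{i-1}\leq x^i(q^i-q^{i-1})$. Summing gives \eqref{eq:payment}. The expected profit given $b$ is therefore at most $\int_0^1(z_\theta(b)-c(b))\Fb_b(z_\theta(b))\,d\theta\leq\Phi_b(c(b))$, and a posted price attains this bound.
\end{proof}

\begin{lemma}\label{lem:schedule}
Let $\rho\geq\rho(D)$. For every cost schedule and every public scheme $(q,m)$, there is a private scheme $(q',m')$ with
\[
\E{m'(Y)-C_B(q'(Y))}\geq\E{m(Y)/\rho-C_B(q(Y))}.
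\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:threshold}, $C_b(q(b,v))=\int_0^1c_\theta(b)\ind{z_\theta(b)\leq v}\,d\theta$. Each $c_\theta$ is a cost. Hence \eqref{eq:payment} and \eqref{eq:rho} give
\begin{align*}
\E{m(Y)/\rho-C_B(q(Y))}
&\leq\int_0^1\sum_bp(b)\Big(\frac{z_\theta(b)}{\rho}-c_\theta(b)\Big)\Fb_b(z_\theta(b))\,d\theta\\
&\leq\int_0^1\frac{\Ppub(\rho c_\theta)}{\rho}\,d\theta\leq\int_0^1\Ppriv(c_\theta)\,d\theta.
\end{align*}
For each of the finitely many costs $c_\theta$, choose a private scheme $(q_\theta,m_\theta)$ attaining $\Ppriv(c_\theta)$. Their average $(q',m')=\int_0^1(q_\theta,m_\theta)\,d\theta$ is a private scheme. Since $c_\theta(b)$ is nondecreasing in $\theta$ and $0\leq q_\theta\leq1$,
\[
C_b(q'(b,v))=\int_0^{q'(b,v)}c_\theta(b)\,d\theta\leq\int_0^1c_\theta(b)q_\theta(b,v)\,d\theta.
\]
The profit of $(q',m')$ is thus at least $\int_0^1\Ppriv(c_\theta)\,d\theta$.
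\end{proof}

\noindent\textbf{The upper bound.}
Put $\rho=\max_n\rho(D_n)$. Give each buyer the polytope of all pairs $(q,m/\rho)$ with $(q,m)$ a public scheme. The optimal revenue is then $\Rpub/\rho$. Replace these polytopes, one buyer at a time, by the polytopes of private schemes. By Lemma~\ref{lem:schedule} and Proposition~\ref{prop:replace}, no step lowers the optimal revenue. After the last step it equals $\Rpriv$.

\medskip
\noindent\textbf{The converse.}
Let $1\leq\rho<\rho(D)$, and choose a cost $c$ with
\[
\Delta\triangleq\Ppub(\rho c)-\rho\,\Ppriv(c)>0.
\]
Let $a_1<\cdots<a_L$ be the distinct positive values of $c$, with $L=0$ allowed, and put $a_0=0$. Introduce new items $e_1,\ldots,e_L$ and replace $b$ by $\hat b=b\cup\{e_l:c(b)\geq a_l\}$. This is a relabeling because $c$ is monotone.

Let $z(b)$ attain $\Phi_b(\rho c(b))$, and define
\[
y_l\triangleq\Prob{X\geq z(B),\ c(B)\geq a_l},\qquad
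\Gamma\triangleq\sum_{l=1}^L(a_l-a_{l-1})y_l=\E{c(B)\ind{X\geq z(B)}}.
\]
Take $N$ independent buyers with the relabeled prior. Supply $N$ copies of each original item and $\lceil Ny_l+N^{2/3}\rceil$ copies of $e_l$.

With public bundles, visit the buyers in order, and offer each his bundle at the price $z(b)$ if it is still available. By Chebyshev's inequality, with probability $1-o(1)$ the supplies suffice for all buyers who are willing to pay. Payments are bounded, so
\[
\Rpub\geq N\,\E{z(B)\ind{X\geq z(B)}}-o(N)=N\big(\Ppub(\rho c)+\rho\Gamma\big)-o(N).
\]
With private bundles, each $(q_n,m_n)$ is a private scheme, so $\E{m_n(Y_n)}\leq\Ppriv(c)+\E{c(B_n)q_n(Y_n)}$. The sum of $c$ over any feasible set of winners is at most
\[
\sum_{l=1}^L(a_l-a_{l-1})\lceil Ny_l+N^{2/3}\rceil=N\Gamma+o(N).
\]
Thus $\Rpriv\leq N(\Ppriv(c)+\Gamma)+o(N)$. It follows that $\Rpub-\rho\Rpriv\geq N\Delta-o(N)$, which is positive for large $N$. \qed

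\section{Proof of Proposition \ref{prop:free}}\label{app:free}
Let $x^1<\cdots<x^K$ be the common support. For a bundle $b$, consider the points
\[
(g^{i-1},h^{i-1})=\big(1-\Fb_b(x^i),\,-x^i\Fb_b(x^i)\big),\quad1\leq i\leq K,\qquad(g^K,h^K)=(1,0).
\]
As in~\cite{AH10}, $\wb(b,x^i)$ is the slope of their lower convex hull over $[g^{i-1},g^i]$. At cost $a$, the price $x^i$ earns $-a-(h^{i-1}-ag^{i-1})$, and the last point corresponds to not selling. Maximizing profit thus means minimizing $h-ag$ over these points. So
\[
z_b(a)\triangleq\min\{x^i:\wb(b,x^i)>a\}
\]
is an optimal price. It is the only optimal price in $\{x^1,\ldots,x^K,\infty\}$ if $a$ is not a slope of the hull.

Suppose that \eqref{eq:mvv} holds. For $a\geq0$, the price $z_b(a)$ is then nondecreasing in both $b$ and $a$. Hence $z_b(c(b))$ is monotone for every cost $c$. This gives $\Ppriv(c)=\Ppub(c)$, so $\rho(D)=1$.

Suppose instead that \eqref{eq:mvv} fails at $s\subseteq t$ and $x$. Choose $a$ strictly between $\max\{\wb(s,x),0\}$ and $\wb(t,x)$, and different from every slope of every hull. Then $z_t(a)\leq x<z_s(a)$. Since selling $t$ is strictly better than not selling, $a<x^K$. So selling $s$ at the price $x^K$ is profitable, and $z_s(a)$ is finite.

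Take $c\equiv a$. By Lemma~\ref{lem:threshold} and uniqueness, a public scheme attaining $\Ppub(c)$ has $z_\theta(b)=z_b(a)$ for almost every $\theta$, with equality in \eqref{eq:payment}. It therefore posts the prices $z_b(a)$. This is not a private scheme, because type $(s,x^K)$ gains by reporting $(t,x^K)$. Since $\Ppriv(c)$ is attained, $\Ppriv(c)<\Ppub(c)$, and $\rho(D)>1$. \qed

\section{Proof of Proposition \ref{prop:additive}}\label{app:additive}
We use one price for typical values of the sum and one price for exceptionally large values of each kind of item. This split is in the spirit of the core--tail arguments for additive buyers~\cite{LiYao13,BILW14}. Here the prices must also be monotone and cover the cost. We need the following form of the Hoffmann-J{\o}rgensen inequality~\cite{HJ74}.

\begin{lemma}\label{lem:hj}
Let $Z$ be a finite sum of independent nonnegative random variables $\xi_i$, and let $u,w>0$. Then
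\[
\Prob{Z\geq2u+w}\leq\Prob{Z\geq u}^2+\sum_i\Prob{\xi_i\geq w}.
\]
\end{lemma}
\begin{proof}
Suppose that $Z\geq2u+w$ and that every term is less than $w$. The first partial sum to reach $u$ is less than $u+w$, so the later terms add up to at least $u$. Given the index at which $u$ is first reached, the latter event has probability at most $\Prob{Z\geq u}$, by independence and nonnegativity. Sum over this index, and use the union bound for the event that some term is at least $w$.
\end{proof}

Fix a cost $c$, and let $\rho$ be the right side of \eqref{eq:additive}. Let $G_1,\ldots,G_\tau$ be the functions $z\mapsto\Prob{\xi_i\geq z}$ of the different item distributions. Let $\nu(b)$ be the largest $z$ with $\Fb_b(z)\geq\epsilon^2$. Define
\[
P_0(b)\triangleq\max\{\nu(b),\,c(b)/\epsilon\}.
\]
For $1\leq j\leq\tau$, let $P_j(b)$ be the largest maximizer of $zG_j(z)$ among the support points of the $j$th distribution that exceed $P_0(b)$. Put $P_j(b)=\infty$ if there is no such point.

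The function $P_0$ is monotone. Raising $P_0(b)$ removes candidates for $P_j(b)$ from below, so each $P_j$ is monotone too. Write $R_j(b)=P_j(b)\Fb_b(P_j(b))$. Since $c\leq\epsilon P_j$, posting $P_j$ gives
\begin{equation}\label{eq:post}
(1-\epsilon)\sum_bp(b)R_j(b)\leq\Ppriv(c),\qquad0\leq j\leq\tau.
\end{equation}

Now fix $b$ and drop it from the notation. Let $k_j$ be the number of its items with the $j$th distribution. For $z>P_0$, we have $1-(1-G_j(z))^{k_j}\leq\Fb(z)<\epsilon^2$. Hence
\[
\Fb(z)\geq1-(1-G_j(z))^{k_j}\geq k_jG_j(z)(1-G_j(z))^{k_j}\geq(1-\epsilon^2)k_jG_j(z).
\]
By the choice of $P_j$, every $w>P_0$ therefore satisfies
\begin{equation}\label{eq:jump}
w\sum_{i\in b}\Prob{\xi_i\geq w}\leq\sum_{j=1}^\tau k_jP_jG_j(P_j)\leq J,
\qquad J\triangleq\frac{1}{1-\epsilon^2}\sum_{j=1}^\tau R_j.
\end{equation}

Let $V=\sup_{z\geq P_0}z\Fb(z)$, which is finite. If $P_0\leq z\leq P_0/\epsilon$, then $z\Fb(z)\leq R_0/\epsilon$. If $z>P_0/\epsilon$, put $u=\epsilon z$ and $w=(1-2\epsilon)z$. Then $w\geq u>P_0$, so Lemma~\ref{lem:hj} and \eqref{eq:jump} give
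\[
z\Fb(z)\leq\frac{u\Fb(u)}{\epsilon}\,\Fb(u)+\frac{J}{1-2\epsilon}\leq\epsilon V+\frac{J}{1-2\epsilon}.
\]
Consequently,
\[
V\leq\max\Big\{\frac{R_0}{\epsilon},\ \frac{J}{(1-\epsilon)(1-2\epsilon)}\Big\}.
\]
If $c(b)/\epsilon\leq z<P_0$, then $P_0=\nu$, and $z\Fb(z)\leq\nu\leq R_0/\epsilon^2$. Prices below $c(b)/\epsilon$ yield no positive profit at cost $\rho c(b)$, because $\rho\geq1/\epsilon$. Combining the cases,
\[
\Phi_b(\rho c(b))\leq\frac{R_0(b)}{\epsilon^2}+\frac{\sum_{j=1}^\tau R_j(b)}{(1-\epsilon)(1-2\epsilon)(1-\epsilon^2)}.
\]
Averaging over $b$ and applying \eqref{eq:post} gives $\Ppub(\rho c)\leq\rho\,\Ppriv(c)$, which proves \eqref{eq:additive}. The two particular bounds follow by taking $\epsilon=1/3$ and $\epsilon=\tau^{-1/3}/3$. \qed

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}
Fix $k$ and let $0<\eta\leq1/2$. For $1\leq j\leq k$, let $\xi_j$ equal $\eta^j$ with probability $\lambda_j=\eta^{2(k-j)+1}$ and zero otherwise, independently. Write $r_j=\eta^j\lambda_j$, so that $r_i/r_j=\eta^{j-i}$. The buyer wants $b_j=\{1,\ldots,j\}$ with probability $\alpha/r_j$, where $\alpha$ is a normalizing constant. His value for it is $\xi_1+\cdots+\xi_j$. This prior is $k$-additive, and the value increases with the bundle under FOSD. Pricing $b_j$ at $\eta^j$ shows that $\Rpub\geq k\alpha$.

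Take any private scheme, and let $q_j,m_j$ be its values at the type $(b_j,\eta^j)$. Put $q_{k+1}=0$. For $j<k$, this type can imitate $(b_{j+1},\eta^{j+1})$, whose payment is at most $\eta^{j+1}q_{j+1}$. Using IC for $j<k$ and IR for $j=k$, we obtain
\[
m_j/\eta^j\leq q_j-q_{j+1}+\eta.
\]
The type $(b_j,\eta^j)$ has probability at most $\alpha\lambda_j/r_j=\alpha/\eta^j$. These $k$ types therefore contribute at most $\alpha(1+k\eta)$ to the revenue.

Types with value zero pay nothing. Any remaining value for $b_j$ requires $\xi_i>0$ for some $i<j$. If $i$ is the first such index, the value is at most $2\eta^i$. By IR, these values contribute at most
\[
\sum_{j=1}^k\frac{\alpha}{r_j}\sum_{i<j}2r_i\leq4k\eta\alpha.
\]
Thus $\Rpriv\leq\alpha(1+5k\eta)$, and the claim follows for small $\eta$.

To obtain a common support, fix $\eta$ and mix each conditional distribution, with weight $\beta>0$, with the uniform distribution on the union of the supports. This preserves FOSD. The same prices give $\Rpub\geq(1-\beta)k\alpha$. A private scheme for the new prior restricts to one for the old prior, and all values are at most $1$. Hence $\Rpriv\leq\alpha(1+5k\eta)+\beta$. A small $\beta$ completes the proof. \qed

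\end{document}
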